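# Sharp Variance Growth Laws for a Drifting Rotational Calibration in Linearized (Global-pose aided) VIO under Straight Line Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camera mounts drift, which is a main reason to calibrate the rotation between IMU and camera online. Song, Richard and Olivares-Mendez showed that pure translation along a straight line hides the roll of the mount about the direction of travel. This roll cannot be *acquired* on a straight line. We determine how well it can be *kept*. Our model is linearized visual-inertial odometry (VIO) with collocated sensors, isotropic bearing noise of variance $\sigma^2$, a known initial state and a random-walk mount.

In pure VIO, the optimal roll variance after $T$ frames grows linearly in every scene. With global pose measurements and steady motion through a regular corridor of bounded width, it still diverges, even if every visible landmark is tracked at unlimited range. For a forward-looking camera it is then asymptotic to $\frac{9\sigma^2}{2\pi^2S}\ln T$, where $S$ is the scene's moment of inertia about the path per unit length. At constant velocity, a fixed feature budget in such a corridor forces linear growth. Bounded width matters: with global pose and unlimited tracking, an avenue that widens like $(\ln x)^\gamma$ gives bounded variance exactly when $\gamma>1/2$.

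## I. Introduction

VIO combines an IMU with a camera, and it needs the rotation between them to do so. Vibration and temperature change this rotation during operation. Many estimators therefore include it in the state and calibrate it online.

Whether this works depends on the motion. Observability under sufficient excitation was studied with a calibration target in [1] and without one in [2]. Degenerate motions were listed in [3], [4]. That list was corrected in [5], which proves that under pure translational straight line motion the rotation about the direction of travel is unobservable. We call this rotation the *roll*. The same null vector, $N_1$, appears in pure VIO and in global-pose aided VIO.

The analysis in [5] treats the mount as constant, so a vehicle that enters a highway well calibrated loses nothing. A drifting mount poses a different problem. Although the roll is unobservable, its *changes* are visible as a rotation of the image that the IMU does not confirm. The null space does not say how accurately these changes can be accumulated. Related work leaves this open too. The bounds in [6] concern drifting biases and require excitation, while [7], [8] estimate time-varying extrinsics of actuated mechanisms. This leads to our question:

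***If the rotational extrinsic parameter is known at the start of a straight line and then drifts, how fast must its uncertainty grow?***

Table I gives the answer. To our knowledge, these growth laws are new. The logarithmic lower bound also has a counterpart for arbitrary estimators in a nonlinear model with random landmark azimuths (Theorem 5). The upper bounds are proved only for the linearized model.

**Table I.** Optimal roll variance after $T$ frames in the model of Sec. II. The last two rows assume constant velocity. In every row, [5] shows that an unknown initial roll is unobservable.

| Configuration | Scene and tracking | Variance | Theorem |
|---|---|---|---|
| Pure VIO | arbitrary | order $T$ | 1 |
| Global-pose aided | corridor, steady motion, unlimited tracking, forward camera | $\sim\frac{9\sigma^2}{2\pi^2S}\ln T$ | 2 |
| Global-pose aided | the same, omnidirectional camera | $\sim\frac{2\sigma^2}{\pi^2S}\ln T$ | 2 |
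| Global-pose aided | bounded width, fixed feature budget | order $T$ | 3 |
| Global-pose aided | avenue of width $(\ln x)^\gamma$, unlimited tracking | bounded iff $\gamma>1/2$ | 4 |

Our lower bounds for the aided case replace the rigid rotation $N_1$ by a slow twist of the scene. This is the device behind the Mermin–Wagner theorem [9]. Perspective gives the twist an inverse-square interaction, which is the known borderline case for spin chains [10]. Error accumulation along a strip is a classical topic in photogrammetry [11]. The link between variance and network energy is developed in [12], and on grids it gives linear, logarithmic and bounded errors in dimensions one, two and three [13]. Here all three behaviors occur along a single line, with noisy poses and unknown landmark positions.

## II. Notation

We use the state of [5], with many landmarks. The translational extrinsic parameter and the time offset are known and equal to zero. Frames are taken at times $k=0,\dots,T$, and $g$ denotes gravity.

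The true IMU axes coincide with the global axes. The true position is $s(t)d$, where $|d|=1$, $s\in C^2$ and $s(0)=0$. Write $s_k=s(k)$. The motion is *steady* if $\sup_k|s_k-k|<\infty$. Thus the speed may vary, and the unit of length is the mean distance between frames. *Constant velocity* means $s(t)=t$.

Landmark $j$ lies at $f_j=x_jd+u_j$, with $0\ne u_j\perp d$. Put

$$\rho_j=|u_j|,\quad e_j=\frac{u_j}{\rho_j},\quad \tau_j=d\times e_j,\quad r_{kj}=|f_j-s_kd|,\quad b_{kj}=\frac{f_j-s_kd}{r_{kj}}.$$

For an *omnidirectional* camera, every pair $(k,j)$ is visible. For a *forward* camera, $(k,j)$ is visible when $x_j-s_k\ge\kappa\rho_j$, where $\kappa\ge0$ fixes the field of view. A *tracker* is a finite set $E$ of visible pairs whose bearings are measured.

All errors are expressed in the global axes:

- $\xi$ and $\delta p$ are the IMU orientation and position errors.
- $\beta_g$ and $\beta_a$ are the bias errors.
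- $\theta_k$ is the mount error, defined by ${}^C_IR_k={}^C_IR_0\operatorname{Exp}(-\theta_k)$. It is a Gaussian random walk with step covariance $qI_3$.
- $\delta f_j$ is the landmark error, which has a flat prior.

All IMU and mount errors, including the velocity error, vanish at time $0$. The camera orientation error is $\psi_k=\xi_k+\theta_k$. With $\Pi_{kj}=I_3-b_{kj}b_{kj}^\top$, the linearized bearing error is

$$z_{kj}=\Pi_{kj}(\delta f_j-\delta p_k)/r_{kj}-\psi_k\times b_{kj}.\tag{1}$$

Define $\chi_k=d\cdot\psi_k$ and $\phi_j=\tau_j\cdot\delta f_j/\rho_j$. The azimuthal component of (1) is

$$r_{kj}\,\tau_j\cdot z_{kj}=\rho_j(\phi_j-\chi_k)-\tau_j\cdot\delta p_k+(x_j-s_k)\,e_j\cdot\psi_k.\tag{2}$$

We assume independent isotropic Gaussian noises and random-walk biases. The information form of pure VIO is then

$$\begin{aligned}\mathcal J={}&\int_0^T\!\Big(\frac{|\dot\xi+\beta_g|^2}{\sigma_g^2}+\frac{|\delta\ddot p-\xi\times(\ddot s d-g)+\beta_a|^2}{\sigma_a^2}+\frac{|\dot\beta_g|^2}{q_g}+\frac{|\dot\beta_a|^2}{q_a}\Big)dt\\&+\frac1q\sum_{k=1}^T|\theta_k-\theta_{k-1}|^2+\frac1{\sigma^2}\sum_{(k,j)\in E}|z_{kj}|^2 .\end{aligned}\tag{3}$$

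Global-pose aided VIO adds $\sum_k(|\xi_k|^2/\sigma_\xi^2+|\delta p_k|^2/\sigma_p^2)$. All noise parameters are fixed and positive.

Let $\Sigma_T$ be the posterior covariance of $\theta_T$. It is the covariance of a Kalman filter that is linearized at the truth and keeps all its landmarks. The usual duality between covariance and information gives

$$v^\top\Sigma_Tv=\sup\{(v\cdot\theta_T)^2:\ \mathcal J\le1\}.\tag{4}$$

The roll variance is $P_T=d^\top\Sigma_Td$. Its value under unlimited tracking is $P_T^*=\inf_EP_T$. Ignoring all measurements shows that $\Sigma_T\preceq qTI_3$.

Below, $C$ denotes positive constants independent of $T$, which may change from line to line.

## III. Drift Investigation for Pure VIO

**Theorem 1.** *Consider pure VIO with any scene and any tracker. Let $v=d$, or, if the velocity is constant, let $v$ be any unit vector. Then*

$$v^\top\Sigma_Tv\ \ge\ \frac{(T-1)^2}{T\,(1/q+|v\times g|^2/q_a)+1/(2q_g)}.$$

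*Proof.* Let $h(t)=t-1+e^{-t}$, so that $h(0)=\dot h(0)=0$. Take $\delta p=0$, $\delta f_j=0$ and

$$\xi=-hv,\qquad\theta_k=h(k)v,\qquad\beta_g=\dot hv,\qquad\beta_a=h\,v\times g.$$

Then $\psi_k=0$, so every $z_{kj}$ vanishes. The gyroscope residual is zero, and the accelerometer residual is $h\ddot s\,v\times d=0$. Since $0\le\dot h\le1$ and $\int\ddot h^2\le1/2$, the remaining terms of (3) are at most the stated denominator. Apply (4) with $h(T)\ge T-1$. ∎

**Remark.** The order $T$ is exact because $\Sigma_T\preceq qTI_3$. The proof leaves the camera pose unchanged, so a known map would not remove the bound. At constant velocity, the variance about the vertical is $qT-O(1)$. About that axis, online calibration gains only a bounded amount over doing nothing.

## IV. Drift Investigation for Global-pose aided VIO

All statements in this section concern the aided configuration. Here $\mathcal J\le1$ implies

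$$\sum_k\big(|\delta p_k|^2+|\xi_k|^2\big)+\sum_{k\ge1}|\psi_k-\psi_{k-1}|^2\le C,\qquad|\chi_T-d\cdot\theta_T|\le C.\tag{5}$$

**Lemma 1.** *For $h:\mathbb R\to\mathbb R$ with $h(s_T)\ne h(0)$, define*

$$W(h)=\frac1q\sum_{k=1}^T\big(h(s_k)-h(s_{k-1})\big)^2+\frac1{\sigma^2}\sum_{(k,j)\ \mathrm{visible}}\frac{\rho_j^2}{r_{kj}^2}\big(h(x_j)-h(s_k)\big)^2.$$

*Then $P_T^*\ge(h(s_T)-h(0))^2/W(h)$.*

*Proof.* Subtract a constant so that $h(0)=0$. Take $\theta_k=h(s_k)d$ and $\delta f_j=h(x_j)\,d\times f_j$, with all IMU errors zero. By (1),

$$z_{kj}=\big(h(x_j)-h(s_k)\big)\,d\times b_{kj},\qquad|d\times b_{kj}|=\rho_j/r_{kj}.\tag{6}$$

Hence $\mathcal J\le W(h)$ for every tracker. Apply (4). ∎

**Remark.** Using one angle for all frames and landmarks gives the null vector $N_1$ of [5]. A twist changes neither the IMU trajectory nor any range. Lemma 1 therefore remains valid with exact pose and depth measurements.

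### A. Unlimited tracking

A scene is a *corridor of density $S$* if it satisfies three conditions.

- **(C1)** The distances $\rho_j$ lie between two positive constants.
- **(C2)** The real line can be partitioned into intervals $Y_j$ of length $\rho_j^2/S$ such that $\sup_j\sup_{y\in Y_j}|x_j-y|<\infty$.
- **(C3)** $\sum_{x_j>0}(e_j\cdot v)^2=\infty$ for every nonzero $v$ in the span of the $e_j$.

Every scene that is periodic along $d$, with finitely many landmarks per period, is a corridor. In that case $S$ is the sum of $\rho_j^2$ over a period, divided by the period. Bounded displacements of the landmarks along $d$ preserve all three conditions.

**Theorem 2.** *For steady motion through a corridor of density $S$,*

$$\lim_{T\to\infty}\frac{P_T^*}{\ln T}=\begin{cases}\dfrac{9\sigma^2}{2\pi^2S}&\text{for a forward camera},\\[2mm]\dfrac{2\sigma^2}{\pi^2S}&\text{for an omnidirectional camera}.\end{cases}$$

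*Proof.* We first turn sums into integrals. Put $N=T+1$ and $\Lambda=\ln(N/4)$, with $T$ large. Associate frame $\lfloor x\rfloor$ with $x\in[0,N)$, and landmark $j$ with $y\in Y_j$. Any array $F_{kj}$ becomes a step function of $(x,y)$. Steadiness, (C1) and (C2) give

$$\sum\frac{\rho_j^2F_{kj}^2}{r_{kj}^2}=S\iint\frac{F^2}{r^2}\,dx\,dy,\qquad\big|r-|x-y|\big|\le C,\qquad r\ge\frac{1+|x-y|}{C}.\tag{7}$$

Let $\Omega=[0,N)\times\mathbb R$ for the omnidirectional camera. For the forward camera, let $\Omega$ be the part of this strip where $y>x$. The visible region differs from $\Omega$ only within a fixed band $|x-y|\le A_0$.

Divide the half-plane $x>0$ into three sectors.

| Sector | Coordinates $(x,y)$ | $dx\,dy/(x-y)^2$ |
|---|---|---|
| I: $y>x$ | $(e^t,e^{t+a})$, $a>0$ | $dt\,da/(4\sinh^2\frac a2)$ |
| II: $0<y<x$ | $(e^{t+a},e^t)$, $a>0$ | $dt\,da/(4\sinh^2\frac a2)$ |
| III: $y<0$ | $(e^{t+a},-e^t)$, $a\in\mathbb R$ | $dt\,da/(4\cosh^2\frac a2)$ |

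The three weights have the same second moment:

$$\int_0^\infty\frac{a^2\,da}{4\sinh^2(a/2)}=\int_{-\infty}^\infty\frac{a^2\,da}{4\cosh^2(a/2)}=\frac{\pi^2}3.\tag{8}$$

At the start of the path we use these sectors directly. At its end we use them in the reflected coordinates $(N-x,N-y)$. Let $m_0$ and $m_1$ count the sectors that meet $\Omega$ at the start and at the end, and put $\mu=1/m_0+1/m_1$.

The omnidirectional camera has $m_0=m_1=3$, so $\mu=2/3$. The forward camera has sector I at the start and sectors II and III at the end, so $\mu=3/2$. In both cases the claimed limit is $3\mu\sigma^2/(\pi^2S)$.

For the lower bound, let $h$ be Lipschitz with $h'\in L^2$. We claim that

$$\sigma\sqrt{W(h)}\le\sqrt{S\,Q(h)}+C\|h'\|_2,\qquad Q(h)=\iint_\Omega\frac{(h(x)-h(y))^2}{(x-y)^2}\,dx\,dy.\tag{9}$$

By Cauchy–Schwarz, the first sum in $W$ is at most $C\|h'\|_2^2$. Write the second sum as a squared $L^2$ norm using (7). Each of the following replacements changes that norm by at most $C\|h'\|_2$.

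- Replace $h(s_k)$ by $h(x)$ and $h(x_j)$ by $h(y)$. Here $|h(s_k)-h(x)|^2\le C\int_{x-C}^{x+C}h'^2$, and likewise for $y$. The integral of $r^{-2}$ in either variable is bounded.
- Replace $1/r$ by $1/|x-y|$. At separation $\ell=y-x$, the difference is at most $C/(|\ell|(1+|\ell|))$. We then integrate the inequality
$$\int(h(x+\ell)-h(x))^2dx\le\ell^2\|h'\|_2^2.\tag{10}$$
- Replace the visible region by $\Omega$, using (10) for $|\ell|\le A_0$.

This proves (9). Now choose

$$U(x)=\big(\Lambda-\ln\max(1,|x|)\big)_+,\qquad h(x)=\frac{U(N-x)}{m_1}-\frac{U(x)}{m_0}.$$

Then $\|h'\|_2\le C$ and $h(s_T)-h(0)=\mu\Lambda-O(1)$. The derivative of $t\mapsto U(e^t)$ has squared $L^2$ norm $\Lambda$. By (10) and (8), each sector contributes at most $\pi^2\Lambda/3$ to $Q(U)$. The same holds for the reflected function.

The two parts of $h$ have supports at distance $N/2$, and $\|U\|_1\le N/2$. Their cross term in $Q$ is therefore at most $C\|U\|_1^2/N^2\le C$. Consequently

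$$Q(h)\le\frac{\pi^2}{3}\mu\Lambda+C.$$

Lemma 1 and (9) give $\liminf P_T^*/\ln T\ge3\mu\sigma^2/(\pi^2S)$. The matching upper bound is proved in Sec. VII of the supplementary material. ∎

**Remark.** The limit does not depend on $q$, the IMU noise, the global pose noise or the opening angle of the forward camera. Adding a view to the rear reduces the leading term by the factor $4/9$.

### B. A finite feature budget

**Theorem 3.** *Assume constant velocity.*

*(a) For every scene, every tracker and every $c\perp d$,*

$$\frac{T^2}{P_T}\le\frac{T+|c|^2}q+\frac1{\sigma^2}\Big(\sum_{(k,j)\in E,\ k\ge1}|u_j-c|^2+\sum_{(0,j)\in E}|u_j|^2\Big).$$

*In particular, suppose each frame uses at most $M$ landmarks, all inside a fixed cylinder of radius $\varrho$ parallel to $d$. Then $\liminf P_T/T\ge(1/q+M\varrho^2/\sigma^2)^{-1}$.*

*(b) Let the scene consist of finitely many rows $\{jd+u_i:j\in\mathbb Z\}$. Let $\bar u$ be the mean of the $u_i$, and put $H=\sum_i|u_i-\bar u|^2$. Suppose frame $k$ uses the landmarks with $a_0\le j-k<a_0+L$, where the integer $a_0\ge1$ is large enough for visibility. Then*

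$$\Big(\frac1q+\frac{LH}{\sigma^2}\Big)^{-1}\le\liminf_{T\to\infty}\frac{P_T}T\le\limsup_{T\to\infty}\frac{P_T}T\le\Big(\frac1q+(1-\epsilon_L)\frac{LH}{\sigma^2}\Big)^{-1}.$$

*Here $\epsilon_L\in[0,1]$ depends only on $L$, $a_0$ and the rows, and $\epsilon_L\to0$ as $L\to\infty$.*

*Proof.* Combine a uniform twist with a tilt of the mount. Take $\delta f_j=x_j\,d\times f_j$, $\theta_0=0$ and $\theta_k=kd-c$ for $k\ge1$, with all IMU errors zero. The drift term of (3) is $(T+|c|^2)/q$.

Since $(x_j-k)d+u_j$ is parallel to $b_{kj}$, equations (1) and (6) give

$$z_{kj}=(c-u_j)\times b_{kj}\quad(k\ge1),\qquad z_{0j}=-u_j\times b_{0j}.$$

As $d\cdot\theta_T=T$, part (a) follows from (4). Taking $c=\bar u$ gives the lower bound in (b). The upper bound is proved in Sec. VIII of the supplementary material. ∎

**Remark.** The quantity $LH$ is the moment of inertia of the tracked landmarks about their own central axis, as in the torsion of a shaft. Part (a) allows arbitrarily long tracks and re-detection of old landmarks. In a corridor at constant velocity, it shows that $P_T=O(\ln T)$ requires an average of at least order $T/\ln T$ landmarks per frame. For a single row, such as a guard rail, every fixed budget gives $P_T=qT-O(1)$.

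### C. A scene in which the calibration is kept forever

**Theorem 4.** *Assume constant velocity and either camera. Fix $\gamma\ge0$ and a unit vector $e\perp d$. Place landmarks at $jd\pm\rho_je$ for $j=0,1,\dots$, with $\rho_j=(\ln(j+3))^\gamma$. For large $T$, up to constant factors,*

$$P_T^*\asymp\begin{cases}(\ln T)^{1-2\gamma}&\gamma<1/2,\\ \ln\ln T&\gamma=1/2,\\ 1&\gamma>1/2.\end{cases}$$

*Proof.* Define $\nu$ by $2^{\nu-1}\le T<2^\nu$, and put $G=\sum_{n=1}^\nu n^{-2\gamma}$. We show that $P_T^*\asymp G$.

*Lower bound.* Let $D_n=[2^{n-1}-1,2^n-1)$ for $n\ge1$. Let $h$ be continuous with $h(0)=0$. Let it rise linearly by $n^{-2\gamma}$ across $D_n$ for each $n<\nu$, and stay constant afterwards. Then $h(T)\ge G/2$, and the first sum in $W(h)$ is bounded.

Consider $k\in D_n$ and $j\in D_m$. Put $l=\min(n,m)$ and $i=|n-m|$. The contribution to $W$ vanishes if $l\ge\nu$. Otherwise

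$$\frac{|h(j)-h(k)|}{r_{kj}}\le C(1+i)\,l^{-2\gamma}2^{-l-i},\qquad\rho_j^2\le Cl^{2\gamma}(1+i)^{2\gamma}.$$

The first inequality follows from the slope of $h$ when $i\le1$, and from $|j-k|\ge2^{l+i-2}$ when $i\ge2$. These two blocks contain at most $2^{2l+i}$ observations, so they contribute at most $C(1+i)^{2+2\gamma}2^{-i}l^{-2\gamma}$. Summing gives $W(h)\le CG$, and Lemma 1 gives $P_T^*\ge G/C$.

*Upper bound.* Track all visible landmarks with $j\le6T$, and let $\mathcal J\le1$. Average (2) over the two landmarks with index $j$. The last two terms cancel. Writing $\phi_j$ for the mean of the two azimuth errors, we obtain

$$\sum\frac{\rho_j^2}{r_{kj}^2}(\phi_j-\chi_k)^2\le\sigma^2.\tag{11}$$

Let $A$ be a set of between $2^{n-1}$ and $2^n$ frames. Suppose they all see the same $2^n$ landmark pairs, with $\rho_j\ge\rho$ and ranges at most $C2^n$. Let $\mathcal E$ be the corresponding part of (11). The mean minimizes the sum of squared deviations, so the empirical variance of $\chi$ on $A$ satisfies

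$$V(A)\le C\mathcal E/\rho^2.\tag{12}$$

The mean over a subset containing at least half of $A$ differs from the mean over $A$ by at most $\sqrt{2V(A)}$. A single value differs from it by at most $\sqrt{|A|V(A)}$.

First take $A_n=\{0\le k\le T:k<2^n\}$ and $2^{n+1}\le j<3\cdot2^n$. For $n$ between a fixed $n_0$ and $\nu$, (12) applies with $\rho\ge n^\gamma/C$. These landmark sets are disjoint, so $\sum_n\mathcal E_n\le\sigma^2$. Let $\bar\chi$ be the mean over all frames. Telescoping the means gives

$$|\bar\chi-\chi_0|\le C+C\sum_n n^{-\gamma}\sqrt{\mathcal E_n}\le C\sqrt G.$$

Next take the frames $T-A_n$ and the disjoint landmark sets $2^n\le j-T<2^{n+1}$. Let $n_1$ be the least integer with $2^{n_1}\ge(1+\kappa)\rho_{6T}$. For $n_1\le n\le\nu$, (12) applies with $\rho\ge\nu^\gamma/C$. Since $2^{n_1}\le C\nu^\gamma$, the value $\chi_T$ is within $C$ of the mean over $T-A_{n_1}$. Hence

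$$|\chi_T-\bar\chi|\le C+C\nu^{1/2-\gamma}\le C\sqrt G.$$

Now $\chi_0=0$, (5) and (4) give $P_T\le CG$. ∎

**Remark.** Every landmark in this example is at a finite distance, and an unknown initial roll would still be unobservable. For $\gamma>1/2$, a known initial roll can nevertheless be followed with bounded variance while the mount's own variance $qT$ diverges.

## V. Results

### A. Comments on results in [5]

The null vectors in [5] are consistent with everything above. Our theorems show how far they can be strengthened into statements about error growth.

For pure VIO, the strongest possible order holds: the variance grows linearly about every axis that [5] identifies as unobservable. For global-pose aided VIO, divergence holds in every corridor under steady motion. A lower bound valid for all trackers cannot exceed the logarithm of Theorem 2, including its constant. By Theorem 4, no divergent lower bound holds for all scenes. The two configurations thus share $N_1$ but differ in how long they can keep a calibration.

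### B. Numerical illustration

The following values are evaluations of the formulas. No simulation or dataset experiment is reported.

Consider one hour of level driving at 30 m/s with a forward camera at 10 Hz. Take $\sigma=2$ mrad, $q=10^{-8}$ rad² per frame, and an accelerometer bias random walk of $3\times10^{-3}\ \mathrm{m\,s^{-2}}/\sqrt{\mathrm s}$. Two rows of landmarks stand 10 m on either side of the path, with a spacing of 3 m.

| Estimator | Roll standard deviation |
|---|---|
| No online calibration | $1.09^\circ$ |
| Pure VIO, any tracker | at least $0.75^\circ$ |
| Aided VIO, at most 100 features per frame | at least $0.55^\circ$ |
| Aided VIO, unlimited tracking | $0.05^\circ$ (leading asymptotic term only) |

### C. A lower bound without linearization

Suppose the trajectory, all $x_j$, all $\rho_j$ and the initial mount $R_0$ are known. Let the landmark azimuths about the path be independent and uniform.

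Let the mount increments $R_{k-1}^\top R_k$ be independent of each other and of the azimuths. Assume they have a common smooth positive density on $SO(3)$ that is invariant under conjugation. Define $1/q$ as its Fisher information for rotations about $d$. For a fixed tracker, the measurements are $R_kb_{kj}$ plus independent $\mathcal N(0,\sigma^2I_3)$ noise.

**Theorem 5.** *In this model, let $\alpha$ be the angle between $R_T$ and any estimate $\hat R\in SO(3)$ computed from the measurements. For every $h$ as in Lemma 1,*

$$\mathbb E\,\alpha^2\ge\frac{V}{1+V},\qquad V=\frac{(h(s_T)-h(0))^2}{W(h)}.$$

*Proof.* We follow the van Trees argument [14]. Assume $W(h)<\infty$ and $h(0)=0<h(s_T)$. Consider the flow

$$R_k\mapsto R_k\operatorname{Exp}(-\varepsilon h(s_k)d),\qquad f_j\mapsto\operatorname{Exp}(\varepsilon h(x_j)d)f_j.$$

It preserves Haar measure on the mounts and azimuths. Let $Z$ be the derivative of the joint log density along the flow at $\varepsilon=0$.

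Up to conjugation, the $k$th increment is multiplied by a rotation through $-\varepsilon(h(s_k)-h(s_{k-1}))$ about $d$. The mean of measurement $(k,j)$ has derivative $R_k$ times the vector in (6). The corresponding terms of $Z$ are centered and uncorrelated, so $\mathbb EZ^2\le W(h)$.

Put $X=\hat R^\top R_T$ and $F=\frac12\operatorname{tr}(X[d]_\times)$, where $[d]_\times$ is the cross-product matrix. Then $|F|\le\alpha$. With the measurements held fixed, the derivative of $F$ is

$$\tfrac12h(s_T)\,(\operatorname{tr}X-d^\top Xd)\ge h(s_T)\cos\alpha.$$

Write $m=\mathbb E\alpha^2$. Integration by parts along the flow gives

$$h(s_T)(1-m/2)\le-\mathbb E[FZ]\le\sqrt{mW(h)}.$$

If $m\ge1$, the claim is immediate. Otherwise squaring gives $V(1-m)\le m$. ∎

**Remark.** We may take $V$ to be the logarithmic bound in Theorem 2, or the bound in Theorem 3(a) with $c=0$. Nonlinear processing can lower these bounds by at most the factor $1+V$.

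## VI. Conclusion

In the linearized model, a drifting roll is lost at a linear rate in pure VIO. With global pose measurements and steady motion, it is lost at least logarithmically in a corridor, and we determined the sharp constant. An avenue that widens slightly faster than $\sqrt{\ln x}$ removes the divergence under unlimited tracking. For long straight segments, the results suggest two rules:

- Select features that are widely spread across the direction of travel. Under a fixed budget, their moment of inertia limits the accuracy, whatever the track lengths.
- In a scene of bounded width, expect the roll covariance to grow, and plan maneuvers to restore the calibration.

Two questions remain open. Can the constants of Theorem 2 be attained in the nonlinear model while $\sigma^2\ln T/S$ is small? How does a slight curvature of the path cut off the growth?

# Supplementary Material

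## VII. Upper bound in Theorem 2

We keep the notation of the proof of Theorem 2. We must now bound every error with $\mathcal J\le1$, including errors that are not twists.

**Step 1: removing the other camera rotations.** Fix a large $T$, and track all visible landmarks with $|x_j|\le L$. By (4), there is an error with $\mathcal J\le1$ and $(d\cdot\theta_T)^2\ge P_T^*-1/L$.

A landmark with $3N\le x_j\le L$ is seen in every frame. Subtract (2) at frame $0$ from (2) at frame $k$, which eliminates $\phi_j$. Since $\psi_0=\delta p_0=0$, and $|\chi_k|\le C\sqrt T$ by (5),

$$|e_j\cdot\psi_k|\le C\big(|z_{kj}|+|z_{0j}|+\sqrt T/x_j\big).$$

By (C1) and (C2), the number of landmarks per unit length is bounded. Hence $\sum_{3N\le x_j\le L}(e_j\cdot\psi_k)^2\le C$, uniformly in $L$.

By (C3) and compactness of the unit sphere, the least eigenvalue of $\sum_{3N\le x_j\le L}e_je_j^\top$ on the span of all the $e_j$ tends to infinity. Therefore $e_j\cdot\psi_k\to0$ for all $j,k$ as $L\to\infty$.

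Only finitely many visible pairs have $|x_j|\le4N$. Their values $\phi_j$ stay bounded by (2) and (5). Pass to a subsequence along which these values and all $\theta_k,\xi_k,\delta p_k$ converge. The limit satisfies (5) and $\sqrt{P_T^*}\le|\chi_T|+C$. By (2) and (7), it also satisfies

$$\iint_{\text{visible},\ |y|\le3N}\frac{(\phi(y)-\chi(x)-\eta(x,y))^2}{r^2}\,dx\,dy\le\frac{\sigma^2}S,\tag{13}$$

where $\eta=\tau_j\cdot\delta p_k/\rho_j$. From (5) and (7),

$$\iint_{|x-y|\ge A}\frac{\eta^2}{r^2}\,dx\,dy\le\frac C{1+A}\qquad(A\ge0).\tag{14}$$

**Step 2: two coarse bounds.** By (14) with $A=0$, the integral (13) remains at most $C$ when $\eta$ is omitted.

Restrict it to the band $A_0<y-x<A_0+1$, which is visible and has $r\le C$. On the part of this band with $y<N$, the integral of $(\chi(y)-\chi(x))^2$ is at most $C$ by (5). Hence

$$\int_{A_0+1}^N(\phi(y)-\chi(y))^2dy\le C.\tag{15}$$

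Next restrict it to $2N\le y\le3N$, where all pairs are visible and $r\le CN$. For some such $y$, the number $\bar\chi=\phi(y)$ satisfies

$$\int_0^N(\chi(x)-\bar\chi)^2dx\le CN.\tag{16}$$

Put $\Delta_0=|\bar\chi-\chi_0|$ and $\Delta_1=|\bar\chi-\chi_T|$. Since $\chi_0=0$, we have $|\chi_T|\le\Delta_0+\Delta_1$.

**Step 3: keeping only distant observations.** Fix a large $K$. Put $t_0=3K$ and $t_1=\Lambda-K$, with $T$ so large that $t_1>t_0$. In each of the $m_0+m_1$ sectors, keep the window

$$1/K\le|a|\le K,\qquad t_0\le t\le t_1.$$

In the coordinates of its own end of the path, each window satisfies

$$e^{2K}\le|x|,|y|\le N/4,\qquad|x-y|\ge e^{3K}/K.$$

For large $K$, the windows are therefore visible and disjoint. Restrict (13) to them and make three changes:

- Drop $\eta$, using (14).
- In sectors I and II, replace $\phi$ by $\chi$, using (15) and (7).
- Replace $r$ by $|x-y|$, using (7).

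By the triangle inequality in $L^2$, the resulting integrals sum to at most $\sigma^2/S+\epsilon_K$. Here and below, $\epsilon_K\to0$ as $K\to\infty$, independently of $T$.

**Step 4: the contribution of each sector.** At the start ($i=0$), let $F(t)=\chi(e^t)$. At the end ($i=1$), let $F(t)=\chi(N-e^t)$. For $-K\le a'<a\le K$,

$$\int_{t_0}^{t_1}\big(F(t+a)-F(t+a')\big)dt=\int_{t_1+a'}^{t_1+a}F-\int_{t_0+a'}^{t_0+a}F.$$

In the first integral on the right, $e^t$ lies between $Ne^{-2K}/4$ and $N/4$. By (16), this integral equals $(a-a')\bar\chi+O_K(1)$. In the second, $e^t\le e^{4K}$. By (5), it equals $(a-a')\chi_0+O_K(1)$ at the start and $(a-a')\chi_T+O_K(1)$ at the end.

If $a-a'\ge1/K$, Cauchy–Schwarz now gives

$$\int_{t_0}^{t_1}\big(F(t+a)-F(t+a')\big)^2dt\ge\frac{(a-a')^2(\Delta_i-C_K)_+^2}\Lambda.\tag{17}$$

In sectors I and II, apply (17) with $a'=0$. In sector III, the parameters $a$ and $-a$ have the same weight and involve the same landmark value $\phi$. Apply (17) with $a'=-a$, together with

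$$(\phi-F(t+a))^2+(\phi-F(t-a))^2\ge\tfrac12\big(F(t+a)-F(t-a)\big)^2.$$

By (8), each window at end $i$ contributes at least $(\pi^2/3-\epsilon_K)(\Delta_i-C_K)_+^2/\Lambda$. Step 3 then gives

$$m_0(\Delta_0-C_K)_+^2+m_1(\Delta_1-C_K)_+^2\le\Big(\frac{3\sigma^2}{\pi^2S}+\epsilon_K\Big)\Lambda.$$

A final application of Cauchy–Schwarz yields

$$\sqrt{P_T^*}\le C_K+\sqrt{\mu\Big(\frac{3\sigma^2}{\pi^2S}+\epsilon_K\Big)\Lambda}.$$

Divide by $\sqrt{\ln T}$, let $T\to\infty$, and then let $K\to\infty$. ∎

## VIII. Upper bound in Theorem 3(b)

If $H=0$, the bound follows from $P_T\le qT$. Assume $H>0$.

**Step 1: averaging along the rows.** Fix $L$ and an error with $\mathcal J\le1$. Put $a_1=a_0+L-1$ and $n_T=T-a_1+1$. The quantities $r,b,\Pi$ in (1) depend only on the row $i$ and the offset $a=j-k$.

For fixed $(a,i)$, average (1) over $j=a_1,\dots,T$. By (5) and $\psi_0=0$,

$$\sum_{k=a_1-a}^{T-a}\psi_k=\sum_{k=0}^T\psi_k-a\psi_T+O_L(1),\qquad\sum_{k=a_1-a}^{T-a}\delta p_k=\sum_{k=0}^T\delta p_k+O_L(1).$$

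The average is therefore $Z_{ai}+O_L(1/T)$, where

$$Z_{ai}=\Pi_{ai}v_i/r_{ai}+(a\omega-w)\times b_{ai}.$$

Here $\omega=\psi_T/n_T$, and the vectors $v_i,w$ do not depend on $a$.

Let $\Gamma_L$ be the infimum of $\|Z\|^2=\sum_{a,i}|Z_{ai}|^2$ over all $v_i,w,\omega$ with $d\cdot\omega=1$. Jensen's inequality, homogeneity and (5) give

$$\sum_E|z_{kj}|^2\ge\Gamma_L(d\cdot\theta_T)^2/T-o(1)$$

as $T\to\infty$, uniformly over errors with $\mathcal J\le1$. The drift term of (3) is at least $(d\cdot\theta_T)^2/(qT)$. By (4),

$$\limsup P_T/T\le(1/q+\Gamma_L/\sigma^2)^{-1}.$$

**Step 2: estimating $\Gamma_L$.** In this step, constants depend only on the rows and $a_0$, and $L$ is large. Write $\omega=d+\omega'$ with $\omega'\perp d$. It suffices to consider $\|Z\|^2\le LH$.

Adding $\lambda d$ to $w$ and $\lambda\,d\times u_i$ to each $v_i$ leaves $Z$ unchanged, so assume $w\perp d$. The bearings at offsets $a_0$ and $a_0+1$ are not parallel. Hence

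$$|v_i|\le C\big(\sqrt L+|w|+|\omega'|\big).\tag{18}$$

Since $(ad+u_i)\times b_{ai}=0$, we can write

$$Z_{ai}=\Pi_{ai}v_i/r_{ai}+\zeta_{ai}\times b_{ai},\qquad\zeta_{ai}=a\omega'-w-u_i\perp d.$$

Keep only the offsets $a\ge\sqrt L$, of which there are $L'=L-O(\sqrt L)$. On these offsets, expanding about $\bar u$ gives

$$\|\zeta\|^2=L'H+\sum_{a,i}|a\omega'-w-\bar u|^2\ge L'H+\frac LC\big(|\omega'|^2+|w+\bar u|^2\big).$$

The inequality holds because the averaged Gram matrix of the functions $1$ and $a/L$ converges to a positive definite matrix. Together with (18), it shows that $|v_i|\le C\|\zeta\|$. As $r_{ai}\ge a$, the terms $\Pi_{ai}v_i/r_{ai}$ on these offsets have total norm at most $CL^{-1/4}\|\zeta\|$.

Finally, $\zeta_{ai}\perp d$ implies

$$|\zeta_{ai}\times b_{ai}|\ge(d\cdot b_{ai})|\zeta_{ai}|\ge(1-C/L)|\zeta_{ai}|.$$

Thus $\|Z\|\ge(1-CL^{-1/4})\|\zeta\|$, and so $\Gamma_L\ge(1-CL^{-1/4})LH$. With Step 1, this proves the bound for $\epsilon_L=\min(1,CL^{-1/4})$. ∎
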